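# The range of melonic dominance for power iterations of a large random tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average squared norm of a unit vector after $p$ power iterations of a Gaussian real symmetric tensor of fixed rank $q+1\ge3$ in $N$ dimensions, letting $p$ grow with $N$. Evnin's melonic formula, derived at fixed $p$, holds if and only if $q^p=o(\sqrt N)$. We replace it by a closed formula that is asymptotically exact whenever $2q^p/N$ tends to a limit below a critical value $\tau_c\in(0,1]$. Above $\tau_c$ the average exceeds this formula by an exponential factor, whose rate we give in variational form. We prove that $\tau_c=1$ for $q\ge10$, that $\tau_c<1$ for $q\le4$, and that the transition is of first order for $q=3,4$. For $q^p\gg N$ we evaluate the average up to a factor $e^{o(N)}$. Finally, for a typical tensor, the growth of the squared norm averaged over the initial vector recovers the largest eigenvalue if and only if $q^p/N\to\infty$.

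## 1 Introduction

This letter asks for how many steps melonic diagrams describe the power iterations of a random tensor, and what takes their place afterwards.

Melonic diagrams govern many Gaussian tensor averages when the dimension $N$ is large [1]. Evnin [2] applied this fact to tensor eigenvalues [3]. A symmetric tensor of rank $q+1$ defines a polynomial map of degree $q$. If $x^{(p)}$ is the image of a unit vector after $p$ applications of this map, he showed that, for fixed $p$ and $N\to\infty$,
$$\langle|x^{(p)}|^2\rangle\sim\Big(\frac N{q+1}\Big)^{[p]_q},\qquad [p]_q=1+q+\dots+q^{p-1}.\tag{1}$$
He proposed on this basis that the largest eigenvalue is about $\sqrt{N/(q+1)}$, and asked whether the inference can be justified.

The largest eigenvalue is known from the theory of spherical spin glasses. Divided by $\sqrt N$, it converges in probability to a constant $E_0>2\sqrt{q/(q+1)}$ [4, 5]. Its fluctuations [6] and the universality of $E_0$ [7] are also known. The estimate of [2] thus has the correct power of $N$ and an incorrect coefficient, so (1) must break down when $p$ is large.

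Earlier work does not locate this breakdown. Typical trajectories of power iterations have been analyzed for spiked tensors with i.i.d. Gaussian noise, first for boundedly many steps [8] and then for polynomially many [9]. Such results do not determine the average in (1), which comes from exponentially rare tensors once $q^p$ is comparable to $N$. For other observables, it has been noticed that melonic dominance can fail when their size grows with $N$ [10], and that large $N$ factorization can fail [11].

We shall follow the average through all scales of $q^p/N$. It is described by a closed formula up to a sharp transition at $q^p=\tau_cN/2$, and by a variational problem beyond it. The largest eigenvalue emerges only far past the transition. The precise statements are Theorems 1–3 in section 3.

The proofs use two representations of the tensor. One comes from Gaussian conditioning, in the manner of [12, 8, 9], and controls fluctuations. The other adapts the tridiagonalization of Gaussian matrices [13]. Combined with the face counting of [2], it gives a monotonicity property in $N$ that makes the transition sharp.

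## 2 The largest eigenvalue and the growth of the norm

Fix $q\ge2$ and put $d=q+1$. Let $C$ be a real, fully symmetric tensor of rank $d$ on $\mathbb R^N$, and write $Cx^q$ for the vector obtained by contracting $q$ of its indices with $x$. We consider real solutions of $Cx^q=\lambda x$ with $|x|=1$. The largest value of $|\lambda|$ is
$$\lambda_{\max}=\max_{|x|=1}|x\cdot Cx^q|.$$
By Banach's theorem [14], this equals the maximum $\|C\|$ of the contraction of $C$ with $d$ arbitrary unit vectors. The sum of the squares of all entries is denoted by $\|C\|_F^2$.

Starting from a unit vector $x^{(0)}$, set $x^{(j+1)}=C(x^{(j)})^q$ and $u_j=x^{(j)}/|x^{(j)}|$. Then
$$|x^{(p)}|=\prod_{j<p}|Cu_j^q|^{q^{p-1-j}}\le\lambda_{\max}^{[p]_q}.\tag{2}$$
Graphically, $x^{(p)}$ is a rooted $q$-ary tree with copies of $C$ at the vertices and copies of $x^{(0)}$ at the leaves. The vertices next to the leaves have *height* $0$, and the root has height $p-1$. Joining the roots of two such trees gives the *hourglass* of [2], which represents $|x^{(p)}|^2$.

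The strategy of [2] suggests estimating $\lambda_{\max}$ by
$$\hat\lambda_p=\Big(\int|x^{(p)}|^2\,d\sigma(x^{(0)})\Big)^{1/(2[p]_q)},$$
where $\sigma$ is the uniform probability measure on the sphere. For every tensor,
$$\binom{N+q^p-1}{N-1}^{-1/(2[p]_q)}\lambda_{\max}\le\hat\lambda_p\le\lambda_{\max}.\tag{3}$$
The upper bound is (2). The lower bound is an instance of a comparison of norms used by Barvinok [15]; see [16] for related bounds for tensors. Homogeneous polynomials of degree $q^p$ form a rotation invariant subspace of $L^2(\sigma)$, whose dimension is the binomial coefficient in (3). The sum of the squares of an orthonormal basis is constant on the sphere, and hence equals this dimension. By Cauchy–Schwarz, $\max P^2$ is at most the dimension times $\int P^2d\sigma$. Apply this to $P(x^{(0)})=v\cdot x^{(p)}$, where $v$ is a top eigenvector, so that $|P(v)|=\lambda_{\max}^{[p]_q}$.

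The logarithm of the binomial coefficient is at most $N+N\ln(1+q^p/N)$. Thus $\hat\lambda_p/\lambda_{\max}\to1$ whenever $q^p/N\to\infty$.

## 3 Gaussian average after many iterations

From now on $C$ has density proportional to $e^{-\|C\|_F^2/2}$, and $\langle\,\cdot\,\rangle$ denotes expectation. We write $\langle Y;\mathcal E\rangle$ for the expectation of $Y$ restricted to an event $\mathcal E$. The vector $x^{(0)}$ is fixed.

We treat all even moments together. For a fixed integer $m\ge1$, the quantity $|x^{(p)}|^{2m}$ consists of $m$ hourglasses. It has $n_j=2mq^{p-1-j}$ vertices at height $j$, and $n=2m[p]_q$ vertices in all. Wick's theorem pairs the vertices and then averages over the ways to match the legs within each pair. Each closed index loop, or *face*, gives a factor $N$. In particular, every pairing contributes at least $1$.

Let $\chi_\nu$ denote the length of a standard Gaussian vector in $\mathbb R^\nu$, and define
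$$M=\prod_{j<p}\frac{\langle\chi_N^{n_j}\rangle}{d^{\,n_j/2}}=\prod_{j<p}\frac{N(N+2)\cdots(N+n_j-2)}{(q+1)^{n_j/2}},\qquad R=\frac{\langle|x^{(p)}|^{2m}\rangle}{M}.\tag{4}$$
Using an independent copy of $C$ at each iteration only removes pairings. For a unit vector $u$ independent of $C$, the variable $d|Cu^q|^2$ is distributed as $\chi_{N-1}^2+d\chi_1^2$, which dominates $\chi_N^2$. Hence $R\ge1$ for all $p$ and $N$.

To state the main result, put
$$D(\tau)=1-\tau\quad(q\ge3),\qquad D(\tau)=1-4\tau-\tfrac32\tau^2\quad(q=2).$$
Let $\tau_*$ be the positive zero of $D$. It equals $1$ for $q\ge3$ and $(\sqrt{22}-4)/3$ for $q=2$.

**Theorem 1.** *For each $q\ge2$ there is $\tau_c\in(0,\tau_*]$ with the following properties. Fix $m\ge1$, and let $N\to\infty$ with $p=p(N)$ and $2mq^p/N\to\tau\in[0,\infty)$.*

*(i) If $\tau<\tau_c$, then*
$$\langle|x^{(p)}|^{2m}\rangle\sim M\prod_{j=0}^\infty D(\tau q^{-j})^{-1/2}.\tag{5}$$

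*(ii) If $\tau>\tau_c$, then $N^{-1}\ln R\to\Delta(\tau)>0$, with $\Delta$ given by (14).*

*(iii) For $q\ge10$ one has $\tau_c=1$. For $q=2,3,4$ one has $\tau_c<1$. For $q=3,4$ the transition is of first order: $\Delta(\tau)\ge c(\tau-\tau_c)$ on $[\tau_c,1]$ for some $c>0$.*

For $q^p=o(N^{2/3})$, expanding the logarithm of (4) turns (5) into
$$\langle|x^{(p)}|^{2m}\rangle\sim\Big(\frac N{q+1}\Big)^{m[p]_q}\exp\frac{m^2q^{2p}}{(q^2-1)N}.$$
On the other hand, $R\ge1$ shows that the ratio of the two sides of (1) is always at least $1+q^{p-1}(q^{p-1}-1)/N$. So *(1) holds if and only if $q^p=o(\sqrt N)$.* Comparing $m=1$ with $m=2$ shows that the suppression of the variance found in [2] is lost at the same scale.

The next result describes the opposite end of the range.

**Theorem 2.** *If $q^p/N\to\infty$, with $N\ge2$ bounded or not, then*
$$\langle|x^{(p)}|^2\rangle=(2[p]_q-1)!!\,\Big(\frac{q+1}{q-1}\Big)^{(N-1)/2}e^{o(N)}.$$

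The last result concerns a single random tensor.

**Theorem 3.** *Let $N\to\infty$ with $p=p(N)$. Then $\hat\lambda_p/\lambda_{\max}\to1$ in probability if and only if $q^p/N\to\infty$. If $q^p=o(N)$, then $\hat\lambda_p/\sqrt{N/(q+1)}\to1$ in probability.*

## 4 The dominant contributions

In sections 4.1–4.5 we work in the limit of Theorem 1, so that $p=O(\ln N)$. The letter $K$ stands for constants depending only on $q$. Set
$$T=\sqrt{d/N}\,C,\qquad\rho_j=|Tu_j^q|,\qquad t_j=\tau q^{-j-1},\qquad H(y)=y-1-\ln y.$$
Then $n_j/N\to t_j$, and
$$R=\Big\langle\prod_{j<p}\rho_j^{n_j}\Big\rangle\Big/\prod_{j<p}\big\langle(\chi_N^2/N)^{n_j/2}\big\rangle.\tag{6}$$
Every factor in the denominator is at least $1$. A net on the sphere and Gaussian concentration give $\Pr(\|C\|>K\sqrt N+s)\le e^{-s^2/2}$. Consequently, when $n/N$ is bounded, there is a constant $A\ge1$ with
$$\langle\|T\|^n;\,\|T\|>A\rangle\le e^{-N}.\tag{7}$$

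### 4.1 Revealing the tensor one iteration at a time

Let $V_j$ be the span of $u_0,\dots,u_j$. Apply the Gram–Schmidt procedure to the vectors $u_j$ to get $e_j$, and to the tensors $u_j^{\otimes q}$ to get $w_j$. Write
$$u_j=z_j+\sqrt{1-c_j^2}\,e_j,\qquad z_j\in V_{j-1},\qquad c_j=|z_j|,\qquad\gamma_j=(w_j\cdot u_j^{\otimes q})^2.$$
Since $w_0,\dots,w_{j-1}$ are tensors on $V_{j-1}$, we have $1-c_j^{2q}\le\gamma_j\le1$. Also $w_j\cdot e_j^{\otimes q}\ge(1-c_j^2)^{q/2}$, which gives $\|w_j-e_j^{\otimes q}\|_F\le\sqrt q\,c_j$.

Given $u_0,\dots,u_j$, consider centered Gaussian vectors $Y_0,\dots,Y_j$ in $V_j$ with
$$\langle Y_iY_l^{\mathsf T}\rangle=(u_i\cdot u_l)^q\,\mathbb 1+q(u_i\cdot u_l)^{q-1}u_lu_i^{\mathsf T}.$$
For deterministic $u_i$, this is the covariance of the vectors $\sqrt d\,Cu_i^q$. Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of $Y_j$ conditional on $Y_i=Tu_i^q$ for $i<j$. Conditioning decreases covariance, so $\Sigma_j\le d\,\mathbb 1$.

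**(A)** *For $j<p$,*
$$Tu_j^q=h_j+\sqrt{\gamma_jb_j}\,e_{j+1},\qquad h_j=\mu_j+\Sigma_j^{1/2}g_j\in V_j.\tag{8}$$
*Here the coordinates $g_{j0},\dots,g_{jj}$ of $g_j$ are centered Gaussians of variance $1/N$, the variable $Nb_j$ is distributed as $\chi^2_{N-j-1}$, and all these variables are independent. With $S_j=\sum_{i<j}(|g_i|^2+b_i)$, we have*
$$|h_j|^2\le d(S_j+|g_j|^2).\tag{9}$$
*Moreover $\mu_0=0$, and for $j\ge1$,*
$$\mu_j=B_jz_j^q+\sqrt{b_{j-1}}\Big[q\sqrt{1-c_j^2}\;w_{j-1}z_j^{q-1}+(w_{j-1}\cdot z_j^{\otimes q})\,e_j\Big],\tag{10}$$
*where $B_j$ is a symmetric tensor on $V_{j-1}$ with $\|B_j\|_F^2=d(S_j-b_{j-1})$.*

To prove this, let $\odot$ denote the symmetrized tensor product, and let $\mathcal M_j$ be the span of $y\odot u_i^{\otimes q}$ with $i<j$ and $y\in\mathbb R^N$. The first $j$ iterations reveal exactly the projection $A_j$ of $T$ onto $\mathcal M_j$. Each $u_i$ is determined by the preceding iterations. By induction, the conditional law of $T-A_j$ is therefore the original Gaussian law projected onto $\mathcal M_j^\perp$.

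Suppose $u_0,\dots,u_j$ are linearly independent, and complete them to a basis. Because $q\ge2$, the products of a basis vector with some $u_i^{\otimes q}$ are distinct monomials. Thus $\mathcal M_{j+1}\ominus\mathcal M_j$ has dimension $N$. It is the orthogonal sum of $V_j^\perp\odot w_j$ and a $(j+1)$-dimensional space of tensors on $V_j$. Contraction with $u_j^{\otimes q}$ is injective on it, and maps the two summands onto $V_j^\perp$ and $V_j$.

The first summand contributes $\sqrt{\gamma_j}$ times an isotropic Gaussian vector of variance $1/N$ per coordinate. The second contributes $\Sigma_j^{1/2}g_j$, with $\Sigma_j$ invertible. This gives (8) with $\mu_j=A_ju_j^q$, and shows that $u_{j+1}\notin V_j$ almost surely. It also gives
$$A_{j+1}=B_{j+1}+d\sqrt{b_j}\;e_{j+1}\odot w_j,\qquad\|B_{j+1}\|_F^2=\|A_j\|_F^2+d|g_j|^2,$$
with $B_{j+1}$ a tensor on $V_j$. The last term of $A_{j+1}$ has squared norm $db_j$, so $\|A_j\|_F^2=dS_j$. Now (9) follows from $h_j=B_{j+1}u_j^q$, and (10) from expanding $A_ju_j^q$. ∎

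In the basis $e_0,e_1,\dots$, the recursion (8) expresses everything as a smooth function of the $g_i$ and the $b_i>0$, independent of $N$. The functions we need are
$$L_j=\ln(\rho_j^2/b_j)=\ln\big(\gamma_j+|h_j|^2/b_j\big).$$
At $g=0$ the iterates are orthogonal, $L_j=0$, and $\Sigma_j=\mathbb 1+qe_je_j^{\mathsf T}$. Expanding (8) and (10) about this point gives, for fixed $j$ and locally uniformly in $b$,
$$L_j=\frac{|\ell_j|^2}{b_j}+O(|g|^3),\qquad\ell_j=\sum_{i<j}g_{ji}e_i+\sqrt d\,g_{jj}e_j+2\sqrt3\,\delta_{q,2}\,g_{j-1,j-1}e_{j-1}.\tag{11}$$
The last term is absent for $j=0$. It arises because $w_{j-1}z_j^{q-1}$ is linear in $z_j$ when $q=2$, and $e_{j-1}\cdot z_j=\sqrt{d/b_{j-1}}\,g_{j-1,j-1}+O(|g|^2)$.

We also need a bound that is uniform in $j$. For reference values $\bar b_i\in[1/2,2]$, put
$$I_i=|g_i|^2+H(b_i/\bar b_i),\qquad\mathcal I_j=I_0+\dots+I_j.$$

**(B)** *There is $\epsilon_0>0$, depending only on $q$, such that $|L_j|\le K\mathcal I_j$ when $\mathcal I_j\le\epsilon_0/(j+1)$. In all cases, $L_j\le K(j+1)^2\mathcal I_j$.*

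Suppose first that $\epsilon^2:=\mathcal I_j\le\epsilon_0/(j+1)$. For small $\epsilon_0$ and $i\le j$, we have $b_i\in[1/4,4]$ and $S_i\le5(j+1)$. Put $\alpha_i=|u_i\cdot e_{i-1}|$, with $\alpha_0=c_0=c_{-1}=0$. By (10),
$$|h_i|\le\sqrt d\,\epsilon+2q\alpha_i+K\sqrt{j+1}\,(c_i^2+c_{i-1}^2),\qquad|h_i\cdot e_i|\le\sqrt d\,\epsilon+2c_i^2.$$
While $c_i\le1/2$ we have $\rho_i\ge1/4$, so that $c_{i+1}\le4|h_i|$ and $\alpha_{i+1}\le4|h_i\cdot e_i|$. Since $\epsilon\sqrt{j+1}\le\sqrt{\epsilon_0}$, induction gives $\alpha_i\le5\sqrt d\,\epsilon$ and $c_i\le50q\sqrt d\,\epsilon$ when $\epsilon_0$ is small. Hence $|h_j|^2$ and $1-\gamma_j$ are at most $K\epsilon^2$, which proves the first claim.

If instead $\mathcal I_j>\epsilon_0/(j+1)$, then (9) gives
$$L_j\le\ln(dS_{j+1})-\ln b_j\le K(j+1+\mathcal I_j)\le K(j+1)^2\mathcal I_j.\qquad∎$$

### 4.2 The exponential rate

Let $\tau>0$, so that $p\to\infty$. For fixed $k$, let $R_k$ be (6) with both products restricted to $j<k$. Then
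$$R_k\le R\le A^{n_k+\dots+n_{p-1}}R_k+1.\tag{12}$$
The lower bound follows by using independent copies of $C$ from step $k$ onwards, as in section 3. The upper bound follows from (7).

By (A), $R_k$ is a finite-dimensional integral. The variables $(g_j,b_j)_{j<k}$ obey a large deviation principle with speed $N$ and rate $\frac12\sum_j(|g_j|^2+H(b_j))$. The functions $\ln\rho_j$ are continuous, and $\rho_j^2\le dS_{j+1}$ supplies the moment condition in Varadhan's lemma [17, Theorem 4.3.1]. Subtracting the rate of the denominator, we obtain $N^{-1}\ln R_k\to\sup\Phi_k$, where
$$\Phi_k(g,b)=\frac12\sum_{j<k}\Big[t_jL_j-|g_j|^2-(1+t_j)H\Big(\frac{b_j}{1+t_j}\Big)\Big].\tag{13}$$
Logarithms of moments are convex in the exponent. So this convergence is locally uniform in $\tau>0$, and the limit is continuous. By (12), truncation changes the rate by $O(q^{-k})$. Therefore
$$\frac1N\ln R\to\Delta(\tau):=\sup_k\,\sup_{g,b}\Phi_k(g,b),\tag{14}$$
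and $\Delta$ is continuous and nonnegative.

Apply (B) with $\bar b_j=1+t_j$. Since $\sum_jt_j(j+1)^2\le K\tau$, we find that $\Delta(\tau)=0$ for small $\tau$.

Next, at $b_j=1+t_j$, the quadratic part of $-2\Phi_k$ is the truncation to $j<k$ of
$$\mathcal Q(g)=\sum_j\Big(|g_j|^2-\frac{t_j}{1+t_j}|\ell_j|^2\Big)=\sum_j\frac1{1+t_j}\Big(D(\tau q^{-j})\,g_{jj}^2+\sum_{i<j}\tilde g_{ji}^2\Big).\tag{15}$$
Here $\tilde g=g$, except that $\tilde g_{j,j-1}=g_{j,j-1}-2\sqrt3\,t_jg_{j-1,j-1}$ for $q=2$. In that case, completing the square gives the coefficient $1-2t_j-12t_{j+1}(1+t_j)=D(2t_j)$.

If $\tau>\tau_*$, the form (15) has a negative direction involving only $g_0$ and $g_1$, so $\Delta(\tau)>0$. We may thus define
$$\tau_c=\sup\{\tau:\Delta(\tau)=0\}\in(0,\tau_*].$$
This proves Theorem 1(ii).

### 4.3 Fluctuations around orthogonal iterates

Absorb the factors $b_j^{n_j/2}$ into the measure. In the resulting law $\tilde P$, the $g_j$ are unchanged and $Nb_j$ is distributed as $\chi^2_{N-j-1+n_j}$. Then
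$$R=\prod_{j<p}\frac{\langle\chi_{N-j-1}^{n_j}\rangle}{\langle\chi_N^{n_j}\rangle}\;\langle e^X\rangle_{\tilde P},\qquad X=\frac12\sum_{j<p}n_jL_j.\tag{16}$$
With $\psi$ the digamma function,
$$\partial_\nu\ln\langle\chi_\nu^l\rangle=\tfrac12\big[\psi(\tfrac{\nu+l}2)-\psi(\tfrac\nu2)\big].\tag{17}$$
So the logarithm of the $j$-th ratio in (16) is $O((j+1)q^{-j})$, and the product converges to $\prod_j(1+t_j)^{-(j+1)/2}$.

In this subsection and the next, take $\bar b_j=(N-j-1+n_j)/N$.

**(C)** *If $\tau=0$, then $R\to1$. For each $\tau_1<\tau_*$ there are $k$ and $\epsilon>0$ such that, for all $0<\tau\le\tau_1$, the contribution to $R$ of the event $\mathcal E=\{\mathcal I_{k-1}\le\epsilon\}$ converges to $\prod_jD(\tau q^{-j})^{-1/2}$.*

The Chernoff bound gives $\Pr(\nu H(\chi_\nu^2/\nu)>2s)\le2e^{-s}$. It follows that
$$\langle e^{\theta NI_i}\rangle_{\tilde P}\le e^{K\theta(i+1)},\qquad0\le\theta\le1/8.\tag{18}$$
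In particular, $\langle\mathcal I_j\rangle_{\tilde P}\le K(j+1)^2/N$. Since $p=O(\ln N)$, the first bound of (B) applies to all $j<p$ with probability tending to one. Thus the part $X_{\ge k}$ of $X$ with $j\ge k$ is small in probability when $k$ is large. Applying (11) to the remaining part $X_{<k}$, we see that $X$ converges in law to
$$X_\infty=\frac12\sum_j\frac{t_j}{1+t_j}|\ell_j|^2,$$
where $\ell_j$ is now formed from standard Gaussians. By (15),
$$\langle e^{X_\infty}\rangle=\prod_j(1+t_j)^{(j+1)/2}D(\tau q^{-j})^{-1/2}.$$
The powers of $1+t_j$ cancel those from (16). Since $\tilde P(\mathcal E)\to1$, only uniform integrability remains to be proved.

The second bound of (B) gives
$$X_{\ge k}\le N\sum_i\theta_iI_i,\qquad\theta_i=K\sum_{j\ge\max(i,k)}(j+1)^2\,\frac{n_j}N.$$
By (18), for any fixed $Q$, the variable $e^{X_{\ge k}}$ is bounded in $L^Q$ once $k$ is large enough. When $\tau=0$ this already holds with $k=0$, which settles that case.

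For $\tau\le\tau_1$, we have $\mathcal Q(g)\ge2\zeta|g|^2$ with some $\zeta=\zeta(\tau_1)>0$. Indeed, $\mathcal Q$ splits into positive definite blocks of size at most two, which increase as $j$ increases or $\tau$ decreases. The same bound holds for all truncations of $\mathcal Q$.

Choose $Q$ with $1/Q+1/(1+\zeta)<1$, and then choose $k$ as above. By (11), for small $\epsilon$ and large $N$,
$$X_{<k}\le\tfrac12(1-\zeta)N\sum_{j<k}|g_j|^2\qquad\text{on }\mathcal E.$$
Hence $e^{X_{<k}}1_{\mathcal E}$ is bounded in $L^{1+\zeta}$. By Hölder's inequality, $e^X1_{\mathcal E}$ is bounded in $L^r$ for some $r>1$. ∎

### 4.4 Faces and defects

We must still show that the complement of $\mathcal E$ is negligible for every $\tau<\tau_c$. The definition of $\tau_c$ does not exclude competing maxima of (13), so a separate argument is needed.

Put $f_0=x^{(0)}$. For $j<p$, let $f_{j+1}$ be the normalized component of $Cf_j^q$ orthogonal to $f_0,\dots,f_j$. These vectors can be completed to an orthonormal basis in which the entries of $\bar C=\sqrt d\,C$ are independent up to symmetry, with the following laws:

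- For $j<p$, the entry $\bar C_{j\cdots j,\,j+1}$ is distributed as $\chi_{N-j-1}$.
- For $j<p$ and $i>j+1$, the entry $\bar C_{j\cdots j,\,i}$ vanishes.
- All other entries have their original Gaussian law.

This is the Householder argument of [13]. At step $j$, rotate the coordinates above $j$ so that the vector $(\bar C_{j\cdots j,\,i})_{i>j}$ points along the next axis. Since $q\ge2$, its entries have not been used before. The rotation fixes the entries already treated and preserves the law of the others.

Expand $\langle|x^{(p)}|^{2m}\rangle$ in this basis. Label each edge of the hourglasses by one of $0,\dots,p$, or by $\perp$, which stands for the remaining $N-p-1$ directions. Edges ending on leaves have label $0$. In a nonzero term, each vertex is of one of three kinds:

- a *link of type $j$*, carrying the entry $\bar C_{j\cdots j,\,j+1}$;
- a *transverse vertex*, touching an edge labelled $\perp$;
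- a *defect*, carrying a Gaussian entry with no label $\perp$.

Apply Wick's theorem to the Gaussian entries. The result is a sum over diagrams $\omega$,
$$d^{\,n/2}\langle|x^{(p)}|^{2m}\rangle=\sum_\omega Z_\omega(N),\qquad Z_\omega(N)=a_\omega(N-p-1)^{F}\prod_{j<p}\langle\chi_{N-j-1}^{l_j}\rangle.\tag{19}$$
Here $l_j$ counts links of type $j$, and $F$ counts faces made of $\perp$ edges. Neither the set of diagrams nor the coefficients $a_\omega>0$ depend on $N$. We let $s(\omega)$ be the number of defects.

If there are $v$ transverse vertices, then $F\le v/2$, by the counting argument of [2]. The $\perp$ edges form a forest on these vertices, with some number $r$ of components and $v-r$ edges. Merging paired vertices gives a graph with $v/2$ vertices and at most $r$ components. Build this graph by adding one face at a time. A face with $l$ edges reduces the number of components by at most $l-1$. Hence $(v-r)-F\ge v/2-r$, as claimed.

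Call a vertex *clean* if neither it nor any of its descendants is a defect. By induction on height, a clean vertex of height $j$ has all its inputs labelled $j$ and is a link of type $j$. In particular, there is exactly one diagram without defects. Its value is $Z_0=\prod_j\langle\chi_{N-j-1}^{n_j}\rangle$. By the discussion of (16), $\sum_\omega Z_\omega/Z_0$ and $R$ agree up to a bounded factor when $N\ge2mq^p$.

**(D)** *For large $p$ and every $\omega$, the function $N^{s(\omega)/10}Z_\omega(N)/Z_0(N)$ is nonincreasing on the real interval $N\ge2mq^p$.*

Put $\beta_j=\frac12(N-p-1)\,\psi'\big(\frac{N-j-1+n_j}2\big)$. From $1/x<\psi'(x)<1/(x-1)$ we get
$$\frac{N-p-1}{N+n_j}\le\beta_j\le1.$$
By (17), the concavity of $\psi$, and $F\le v/2$,
$$2(N-p-1)\,\partial_N\ln\frac{Z_\omega}{Z_0}\le v+\sum_j\beta_j(l_j-n_j).\tag{20}$$
The right side is a sum over vertices. A vertex of height $j$ contributes $0$ if it is clean, $-\beta_j$ if it is a defect, and at most $1-\beta_j$ otherwise. Every vertex of the last sort is an ancestor of a defect, and a defect has one ancestor at each greater height. So the right side is at most
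$$s(\omega)\Big[-1+\sum_{j<p}(1-\beta_j)\Big].$$
Since $n_j/N\le2^{-j-1}$, for large $p$ we have
$$\sum_{j<p}(1-\beta_j)\le\sum_{j\ge0}\frac1{2^{j+1}+1}+\frac{p(p+1)}N\le\frac45.$$
Thus $\partial_N\ln(Z_\omega/Z_0)\le-s(\omega)/(10N)$. ∎

We next relate defects to the event $\mathcal E$. Let $P^*$ be the law of $C$ reweighted by $|x^{(p)}|^{2m}$.

**(E)** *For every $k$ and $\epsilon>0$ there is $\eta>0$ such that, for all $0<\tau<1$,*
$$P^*(\mathcal I_{k-1}>\epsilon)\le\frac{\sum_{s(\omega)\ge\eta N}Z_\omega}{\sum_\omega Z_\omega}+o(1).$$

Insert into the expansion any bounded function of the link entries and of the absolute values of the defect entries. Terms with an odd power of a defect entry still vanish. Hence, under $P^*$, the law of these variables is a mixture with weights proportional to $Z_\omega$. In the component $\omega$, the link entry of type $j$ is distributed as $\chi_{N-j-1+l_j}$. The absolute value of a defect entry occurring $l\le s(\omega)$ times is distributed as a bounded multiple of $\chi_{l+1}$.

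For any integer $r$, the number of vertices that are not clean is at most $rs(\omega)+2^{-r}N$. This number also bounds $|l_j-n_j|$. Given $\epsilon'>0$, we can therefore choose $\eta$ so that, in every component with $s(\omega)<\eta N$,
$$|Tf_j^q-\sqrt{1+t_j}\,f_{j+1}|\le\epsilon'\qquad(j<k)$$
with probability $1-o(1)$, uniformly in $\omega$.

By (7), we also have $\|T\|\le A$ with $P^*$-probability $1-o(1)$. On these events, induction gives $u_j=f_j+O(\epsilon')$ for $j\le k$ and $\rho_j^2=1+t_j+O(\epsilon')$ for $j<k$, with constants depending on $k$ and $q$. Thus $c_j$, $h_j$ and $b_j-1-t_j$ are $O(\epsilon')$, and $\Sigma_j$ is close to $\mathbb 1+qe_je_j^{\mathsf T}$. Equations (8) and (10) then give $g_j=O(\epsilon')$, again by induction. For small $\epsilon'$ and large $N$, this implies $\mathcal I_{k-1}\le\epsilon$. ∎

We can now prove Theorem 1(i). The case $\tau=0$ is in (C), so let $0<\tau<\tau_c$. Choose $\tau'\in(\tau,\tau_c]$ with $\Delta(\tau')=0$, and put $N'=\lceil2mq^p/\tau'\rceil$. By (D), for every $\eta>0$,
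$$\sum_{s(\omega)\ge\eta N}\frac{Z_\omega(N)}{Z_0(N)}\le\Big(\frac{N'}N\Big)^{\eta N/10}\sum_\omega\frac{Z_\omega(N')}{Z_0(N')}=\Big(\frac\tau{\tau'}\Big)^{\eta N/10}e^{o(N)}\to0.$$
By (E), $P^*(\mathcal E)\to1$. Then (C) gives (5).

### 4.5 Location and order of the transition

We examine (13) at $\tau=1$, where $t_j=q^{-j-1}$. The first iteration is explicit. With $\xi=d|g_0|^2/b_0$, we have $L_0=\ln(1+\xi)$, $c_1^2=\xi/(1+\xi)$ and $S_1=b_0(1+\xi/d)$.

Put $y_0=S_1/(1+t_0)$ and $y_i=b_i/(1+t_i)$ for $i\ge1$. Then
$$2\Phi_k=\sum_{1\le j<k}t_jL_j-J_{k-1},\qquad J_j=\delta(c_1^2)+\sum_{i=1}^j|g_i|^2+\sum_{i=0}^j(1+t_i)H(y_i),\tag{21}$$
where, for $a=\xi/(1+\xi)$,
$$\delta(a)=\frac{d\ln(1+\xi/d)-\ln(1+\xi)}q=\int_0^a\frac{a'\,da'}{(1-a')(d-qa')}.$$

**The cases $q\le4$.** For $q=2$ we already know that $\tau_c\le\tau_*<1$. For $q=3,4$, take $k=2$, $\xi=1$, $y_0=y_1=1$ and $g_1=0$. Then
$$b_0=\frac{d^2}{q(d+1)},\qquad b_1=1+q^{-2},\qquad\gamma_1=1-2^{-q},\qquad|h_1|^2=2^{-q}(d^2+1)b_0,$$
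the last by (10). Substitution gives
$$q=3:\qquad2\Phi_2=\tfrac19\ln\big(\tfrac78+\tfrac{51}{25}\big)-\tfrac13\big(4\ln\tfrac54-\ln2\big)>0.05,$$
$$q=4:\qquad2\Phi_2=\tfrac1{16}\ln\big(\tfrac{15}{16}+\tfrac{325}{204}\big)-\tfrac14\big(5\ln\tfrac65-\ln2\big)>0.003.$$
So $\Delta(1)>0$, and $\tau_c<1$ by continuity.

To find the order of the transition for $q=3,4$, fix $\tau_1\in(\tau_c,1)$. Take $k,\epsilon$ from (C) and $\eta$ from (E). For $\tau\in(\tau_c,\tau_1]$, the event $\mathcal E$ contributes a bounded amount to $R$, while $R\to\infty$. Hence $P^*(\mathcal E)\to0$. By (E), diagrams with at least $\eta N$ defects then carry almost all of (19). Lowering $N$ and using (D) gives
$$\Delta(\tau')\ge\frac\eta{10}\ln\frac{\tau'}\tau\qquad(\tau<\tau'\le1).$$
Letting $\tau$ decrease to $\tau_c$ proves the linear lower bound in Theorem 1(iii).

**The case $q\ge10$.** We show that (21) is never positive. Write $J=J_{k-1}$, and define
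$$\phi(a)=\frac{a^2}{2d(1-a)},\qquad U_1=\frac23,\qquad U_j=\frac1j\quad(j\ge2).$$
Comparing derivatives shows that $\delta(a)\ge\phi(a)$ for $a\le1-1/q$. We claim that, for $1\le j<k$,
$$L_j\le K_jJ,\qquad K_j=3+\frac{\ln(4.4\,dj)}{\phi(U_j)}.\tag{22}$$

We use two elementary bounds. First, $y\le2\ln2+2H(y)$ gives
$$S_i+|g_i|^2\le1.6\,i+2J\qquad(i\ge1).\tag{23}$$
Second, for any $\kappa\ge1$, concavity of the logarithm gives
$$L_j\le\ln\big(1+|h_j|^2/y_j\big)\le\ln\kappa+|h_j|^2/\kappa+H(y_j).\tag{24}$$
Taking $\kappa=1.6\,dj$ and using (9) and (23), we get $L_j\le\ln(4.4\,dj)+3J$. This proves (22) when $J\ge\phi(U_j)$.

Suppose now that $J<\phi(U_j)$. Then $J<2/33$, so $S_i\le1.8\,j$ for $i\le j$. We prove by induction that
$$\phi(c_i^2)\le J_{i-1}\qquad(1\le i\le j).\tag{25}$$
For $i=1$, the inequality $\delta(c_1^2)<\phi(2/3)\le\delta(2/3)$ gives $c_1^2<2/3$. Hence $\phi(c_1^2)\le\delta(c_1^2)\le J_0$.

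Assume (25) at $i$, so that $a=c_i^2\le U_j$. Cauchy–Schwarz in (10) gives
$$|\mu_i|^2\le S_i\,a^{q-1}\big[(q+2)a+q^2(1-a)\big]\le3.6\,ja\,\Gamma(a)\,d\,\phi(a),$$
where
$$\Gamma(a)=a^{q-4}(1-a)\big[(q+2)a+q^2(1-a)\big].$$
The function $\Gamma$ increases on $[0,2/3]$. Thus $|\mu_i|^2\le\Lambda_jdJ_{i-1}$, with
$$\Lambda_1=0.4\,(2/3)^{q-3}(q^2+2q+4)\le3,\qquad\Lambda_j=3.6\cdot2^{2-q}(q^2+q+2)\le2\quad(j\ge2).$$
Both expressions decrease in $q$ for $q\ge10$. At $q=10$ they are about $2.90$ and $1.58$. Since $|h_i|\le|\mu_i|+\sqrt d\,|g_i|$, we obtain
$$|h_i|^2\le(1+\Lambda_j)\,d\,(J_{i-1}+|g_i|^2).\tag{26}$$

If $i<j$, then $j\ge2$ and $J<1/(4d)\le1/44<H(0.76)$. Thus $y_i\ge0.76$, and $\gamma_ib_i\ge3/4$. The ratio $\xi_i=|h_i|^2/(\gamma_ib_i)$ therefore satisfies $\xi_i\le4dJ_i\le1$. Since $c_{i+1}^2=\xi_i/(1+\xi_i)$,
$$\phi(c_{i+1}^2)=\frac{\xi_i^2}{2d(1+\xi_i)}\le\frac{\xi_i}{4d}\le J_i.$$
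This completes the induction. Now (26) at $i=j$, together with (24) at $\kappa=1$, gives $L_j\le4dJ\le K_jJ$. So (22) holds in both cases.

Finally, $1/\phi(U_1)=3d/2$ and $1/\phi(U_j)=2dj(j-1)$ for $j\ge2$. Every term of $\sum_{j\ge1}q^{-j-1}K_j$ decreases in $q$. At $q=10$ the first four terms are below $0.671$, $0.205$, $0.067$ and $0.014$, and the remainder is below $0.004$. The sum is less than $1$, so $\Phi_k\le0$ for every $k$. Hence $\Delta(1)=0$ and $\tau_c=1$. This completes the proof of Theorem 1.

### 4.6 Far beyond the transition

We turn to Theorem 2, so that $m=1$, $n=2[p]_q$ and $n/N\to\infty$. Write $C=g\,e_0^{\otimes d}+G$, where $g=e_0\cdot Ce_0^q$ is a standard Gaussian independent of $G$. The variable $Y=|Ge_0^q|^2$ is distributed as $\chi_{N-1}^2/d$, and therefore
$$\langle e^Y\rangle=\Big(\frac{q+1}{q-1}\Big)^{(N-1)/2}.$$

We first discard the event $\mathcal B=\{\|G\|>r\}$, where $r^2=100N\ln(n/N)$. For large $n/N$ its probability is at most $e^{-r^2/8}$. Since $\langle e^{4Y/3}\rangle\le e^{KN}$, Hölder's inequality gives
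$$\langle e^Y;\mathcal B\rangle\le(n/N)^{-3N}.\tag{27}$$
We have $|Ce_0^q|^2=g^2+Y$. A binomial expansion shows that the average of $(g^2+Y)^{n/2}$ over $g$ is at most $(n-1)!!\,e^Y$.

Next take a net of mesh $\sqrt{N/n}$ on the sphere, with at most $(3\sqrt{n/N})^N$ points. A maximizer of $|x\cdot Cx^q|$ is a critical point, so the maximum over the net is at least $(1-KN/n)\|C\|$. Hence $\langle\|C\|^n\rangle\le(n-1)!!\,(n/N)^N$.

By (2), $|x^{(p)}|^2\le|Ce_0^q|^{\theta n}\|C\|^{(1-\theta)n}$, with $\theta=n_0/n\ge1/2$. A second use of Hölder's inequality yields
$$\langle|x^{(p)}|^2;\mathcal B\rangle\le(n-1)!!\,(n/N)^{-N}.$$
Outside $\mathcal B$, the region $|g|<\sqrt n/10$ contributes at most $(\sqrt n/5)^n$. Both contributions are $o((n-1)!!)$.

In the remaining region, put $\epsilon=10r/\sqrt n\to0$ and $z=Ge_0^q/g$, so that $z\perp e_0$ and $|z|\le\epsilon$. For $u=\sqrt{1-|y|^2}\,e_0+y$, with $y\perp e_0$ and $|y|\le2\epsilon$, the vector $Cu^q/g$ has components
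$$1-\tfrac q2|y|^2+q\,y\cdot z+O(\epsilon^3)\ \text{ along }e_0,\qquad z+O(\epsilon^2)\ \text{ orthogonal to }e_0.$$
Thus every normalized iterate of $C/g$ after the initial vector has $y=z+O(\epsilon^2)$. Up to $O(\epsilon^3)$, the quantity $\ln|Cu_j^q/g|^2$ equals $|z|^2$ for $j=0$ and $d|z|^2$ for $j\ge1$. Since $q^{p-1}+d[p-1]_q=n-1$,
$$|x^{(p)}|^2=g^n\exp\Big[\frac{(n-1)Y}{g^2}+O\Big(\frac{r^3}{\sqrt n}\Big)\Big].$$

The weight $g^n$ has total mass $(n-1)!!$ and turns $|g|$ into $\chi_{n+1}$, which has sub-Gaussian fluctuations of order one about $\sqrt{n-1}$. In our region,
$$\Big|\frac{n-1}{g^2}-1\Big|\le\frac K{\sqrt n}\,\big||g|-\sqrt{n-1}\big|,\qquad Y\le r^2.$$
The integral over $g$ is therefore $(n-1)!!\exp[Y+O(r^3/\sqrt n)]$. We have $r^3/\sqrt n=o(N)$, and (27) lets us remove the restriction on $G$ when averaging $e^Y$. This proves Theorem 2.

### 4.7 A typical tensor

It remains to prove Theorem 3. Again $m=1$.

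Suppose $q^p=o(N)$. Apply (A) and (B) under the original Gaussian law, with $\bar b_i=1$. They show that $\max_{j<p}|\rho_j-1|\to0$ in probability. By rotational invariance, with probability tending to one this holds for a set of initial vectors of measure $1-o(1)$. Hence $\hat\lambda_p\ge(1-o(1))\sqrt{N/d}$ in probability. On the other hand, Jensen's inequality and Theorem 1 give
$$\langle\hat\lambda_p\rangle\le(MR)^{1/n}=(1+o(1))\sqrt{N/d}.$$
Together these bounds prove that $\hat\lambda_p/\sqrt{N/d}\to1$ in probability.

If $q^p/N\to\infty$, then $\hat\lambda_p/\lambda_{\max}\to1$ by (3). Otherwise, pass to a subsequence on which $n=O(N)$. The result of [4, 5] quoted in section 1 gives $\lambda_{\max}\ge2\sqrt{2N/d}$ with probability tending to one. For a fixed unit vector $u$, the event $|Cu^q|^2>2N/d$ has exponentially small probability. By Markov's inequality, with probability tending to one the set of such $u$ has measure at most $e^{-cN}$, for some $c>0$. Then (2) gives
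$$(\hat\lambda_p/\lambda_{\max})^n\le e^{-cN}+2^{-n/2}.$$
Since $2\le n=O(N)$, the ratio $\hat\lambda_p/\lambda_{\max}$ stays bounded away from $1$. This proves Theorem 3.

## 5 Discussion

The melonic formula (1) lasts for about $\frac12\log_qN$ iterations. Its resummed form (5) lasts about twice as long, up to the transition at $2q^p=\tau_cN$. For $q\ge10$ the prefactor in (5) diverges at the transition. For $q=3,4$ it stays finite, and diagrams with a positive density of defects take over abruptly.

These results answer the first question raised in [2]. The growth of the norm, averaged over initial vectors, does determine the largest eigenvalue of a given tensor, as (3) shows. For a Gaussian tensor it does so only when $p-\log_qN\to\infty$. The value $\sqrt{N/(q+1)}$ is what the same estimator returns when $p-\log_qN\to-\infty$.

Two questions are left open here.

1. Is $\tau_c=1$ for $5\le q\le9$, and what is the order of the transition for $q=2$? Theorem 1 gives a sharp transition in these cases too, but the estimates of section 4.5 do not decide these points.
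2. Does $\hat\lambda_p/\sqrt N$ converge for a typical tensor when $q^p/N$ has a positive finite limit? This requires averaging the logarithm of the integral over initial vectors, which is not done by (14).
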